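# Copula invariance under ARMA–GARCH filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula of a bivariate time series is estimated either from the residuals of ARMA–GARCH models or, with kernels and wavelets, straight from the observations. We study when the two procedures have the same target. We consider two non-i.i.d. ARMA–GARCH series of arbitrary orders, driven by i.i.d. innovation pairs whose copula has maximal correlation below one. The innovation densities are positive and continuous, and mild further conditions are imposed on GARCH parts. Apart from independence, such a copula can pass unchanged from the innovations to the observations in only three situations: two Gaussian ARMA series with the same filter, two pure GARCH series, and two heavy-tailed ARMA series. It is then determined by one correlation, by one quadrant probability, or by its tails, respectively. For nonnegative filters with matching Pareto-type tails, we construct invariant copulas with prescribed tails, even when the variance is finite. As a consequence, we list all continuous dependence measures that are unaffected when the filtering step is omitted. If one series has both an ARMA and a GARCH part, only the constants are.

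*Key words and phrases.* Copula, ARMA–GARCH models, maximal correlation, tail copula, wavelet estimator.

## 1 Introduction

Copulas separate the dependence between risks from their marginal behaviour, which has made them a standard tool in finance and insurance. They go back to Sklar (1959). Nelsen (2006) gives an account of their properties and of the usual parametric families.

For time series there are two ways to estimate a copula. In the first, an ARMA–GARCH model is fitted to each series and the copula is estimated from the residuals. See Chen and Fan (2006), Patton (2012) and, for nonparametric location and scale, Neumeyer, Omelka and Hudecová (2019). The target is the copula $C$ of the innovations.

In the second, the observations are used as they are. Fermanian and Scaillet (2003) did this with kernels and Morettin et al. (2011) with wavelets. Medina, Morettin and Toloi (2020) expanded the copula itself in a wavelet basis, and presented the omission of the ARMA–GARCH step as the chief merit of their estimator. The target is now the copula $D$ of the stationary law. It is understood that $C$ and $D$ may differ. To judge what the omission costs, one needs to know when they are equal and which features they always share.

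Partial answers are available. Gaussian and stable vectors keep their copula under a common nonnegative linear filter. Filtering the components separately cannot increase maximal correlation (Witsenhausen (1975)); Chang and Chen (2024) compute this coefficient for random walks and Lévy processes. Mentemeier and Wintenberger (2022) showed that two first-order GARCH volatilities can be tail independent even when the same shocks drive them. The classical characterizations that begin with Pólya (1923) do not apply here. They require the whole law to be preserved up to scale, whereas $D=C$ allows the margins to change arbitrarily. We know of no earlier classification of the solutions.

In this work we classify them among all copulas with maximal correlation below one, under conditions (A1)–(A3) below on the marginal models. The copula need not have a density or belong to a parametric family. The main finding is that only three things can survive repeated filtering: a Gaussian correlation, the joint law of the signs, and the joint tails. It is easy to see that the first two can survive. The content of the theorem is that the list is complete and that each item determines the invariant copula.

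The proof reduces the nonlinear map $C\mapsto D$ to its linearization at independence, and then establishes a spectral gap for GARCH and light-tailed filters. The reduction adapts an idea from the theory of nonclassical noises (Tsirelson and Vershik (1998), Tsirelson (2004)): what is stable under perturbation is generated by the first chaos. Our fixed point equation is akin to the bivariate uniqueness problem of Aldous and Bandyopadhyay (2005). The use of Hoeffding decompositions for maximal correlation follows Dembo, Kagan and Shepp (2001).

Section 2 describes the model and states three theorems. Section 3 applies them to the wavelet estimator, to dependence measures and to parametric families. Section 4 contains final remarks, and the proofs of the theorems are in the Appendix.

## 2 Invariant copulas

Let $(\varepsilon_t,\eta_t)$, $t\in\mathbb Z$, be i.i.d. pairs with copula $C$. The first series is

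$$X_t=\sum_{j\ge0}a_je_{t-j},\qquad e_t=\sigma_t\varepsilon_t,\tag{2.1}$$

where $a_0=1$ and $\sum_j a_jz^j$ is a rational function with no pole in the closed unit disc. We say that $X$ has an *ARMA part* if $a_j\ne0$ for some $j\ge1$. Either $\sigma_t\equiv1$, or $X$ has a *GARCH part*,

$$\sigma_t^2=\omega+\sum_{i=1}^d\alpha_ie_{t-i}^2+\sum_{i=1}^d\beta_i\sigma_{t-i}^2,\qquad \omega>0,\quad\alpha_i,\beta_i\ge0 .\tag{2.2}$$

The second series $Y$ is built in the same way from $(\eta_t)$, with coefficients $b_j$ and its own volatility parameters. Additive constants do not affect copulas and are omitted. We assume the following for $X$, and likewise for $Y$.

(A1) $X$ has an ARMA part or a GARCH part. The process $(e_t,\sigma_t)$ is strictly stationary, $\sigma_t$ is a fixed function of $\varepsilon_{t-1},\varepsilon_{t-2},\dots$, and $\mathbb E\log^+|e_0|<\infty$.

(A2) $\varepsilon_0$ has a continuous, positive density $p$ on $\mathbb R$.

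(A3) If there is a GARCH part, then $\alpha_1>0$, and $\beta_1>0$ unless all $\beta_i$ vanish. In that case also

$$\int(1+|x|)\,|dp(x)|<\infty,\qquad \liminf_{x\to\infty}\frac{x\,p(\pm x)}{P(\pm\varepsilon_0>x)}>0 .$$

The integral is finite for every continuous unimodal density. Normal, Student and generalized error densities satisfy all the conditions on $p$.

Fix the two marginal models, including the laws of $\varepsilon_0$ and $\eta_0$, and write $\mathcal TC$ for the copula of $(X_0,Y_0)$. We call $C$ *invariant* if $\mathcal TC=C$. The independence copula $\Pi(u,v)=uv$ is always invariant. In the iterate $\mathcal T^kC$ the innovation margins are restored before each step, so the central limit theorem does not in general describe its limit. Convergence of copulas means uniform convergence.

The maximal correlation of $C$ is $\rho(C)=\sup\operatorname{Corr}(f(U),g(V))$, where $(U,V)\sim C$ and $f,g\in L^2[0,1]$ are nonconstant. Put

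$$\mathcal C_0=\{C:\rho(C)<1\}.$$

This class contains $(1-\delta)C+\delta\Pi$ for every copula $C$ and every $\delta\in(0,1]$. It also contains the usual parametric families (Section 3.3).

### 2.1 Classification for the ARMA–GARCH case

Call the innovations *light-tailed* if $\liminf_{x\to\infty}p(\pm x)/P(\pm\varepsilon_0>x)>0$ for both signs. This holds, for example, if $p$ is log-concave. Each series is of exactly one of four types:

- *Gaussian ARMA:* no GARCH part, and normal innovations.
- *Pure GARCH:* a GARCH part and no ARMA part.
- *Heavy-tailed ARMA:* no GARCH part, and innovations that are not light-tailed.
- *Dissipative:* either both parts are present, or there is no GARCH part and the innovations are light-tailed but not normal.

Let $\nu(C)$ be the correlation of a pair with copula $C$ and standard normal margins. Let $u_0=P(\varepsilon_0\le0)$ and $v_0=P(\eta_0\le0)$.

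For a corner $\iota$ of the unit square, let $C^\iota(u,v)$ be the mass that $C$ gives to the $u\times v$ rectangle at that corner. Two copulas are *tail equivalent* if $C_1^\iota(u,v)-C_2^\iota(u,v)=o(u+v)$ as $u+v\to0$, at all four corners. A copula that is tail equivalent to $\Pi$ is *tail independent*.

**Theorem 2.1.** *Suppose that both series satisfy* (A1)–(A3), *and let* $C\in\mathcal C_0$.

(i) *If both are Gaussian ARMA and* $a_j=b_j$ *for all* $j$, *then* $\mathcal T^kC$ *converges to the Gaussian copula with parameter* $\nu(C)$. *The invariant copulas in* $\mathcal C_0$ *are exactly the Gaussian ones.*

(ii) *If both are pure GARCH, there is exactly one invariant* $C^*\in\mathcal C_0$ *with* $C^*(u_0,v_0)=C(u_0,v_0)$, *and* $\mathcal T^kC\to C^*$. *If both innovation densities are even,* $C^*$ *has constant density on each of the four quarters of the unit square.*

(iii) *If both are heavy-tailed ARMA, then* $\mathcal T^kC_1-\mathcal T^kC_2\to0$ *for all tail equivalent* $C_1,C_2\in\mathcal C_0$. *Hence tail equivalent invariant copulas in* $\mathcal C_0$ *are equal, and* $\Pi$ *is the only tail independent one.*

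(iv) *In every other case* $\mathcal T^kC\to\Pi$, *and* $\Pi$ *is the only invariant copula in* $\mathcal C_0$.

*Proof.* Given in the Appendix. □

When one series has both parts, a single application of $\mathcal T$ already weakens the dependence, uniformly in the copula.

**Theorem 2.2.** *Suppose that both series satisfy* (A1)–(A3), *and that* $X$ *has both an ARMA and a GARCH part. There is a* $\theta<1$, *depending only on the marginal model of* $X$, *such that for every copula* $C$,

$$\rho(\mathcal TC)^2\le\theta\,\rho(C)^2+(1-\theta)\,\rho(C)^4 .$$

*Proof.* Given in the Appendix. □

### 2.2 Classification for the Pareto case

Part (iii) of Theorem 2.1 is a uniqueness statement. We now determine which tails occur, under one more assumption.

(A4) Neither series has a GARCH part, and $a_j,b_j\ge0$. For some positive constants, as $x\to\infty$,

$$P(\pm\varepsilon_0>x)=c_\pm x^{-\kappa}(1+O(x^{-\gamma})),\qquad P(\pm\eta_0>x)=c'_\pm x^{-\kappa'}(1+O(x^{-\gamma})).$$

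Define the probability vectors $w_j=a_j^\kappa/\sum_ia_i^\kappa$ and $w'_j=b_j^{\kappa'}/\sum_ib_i^{\kappa'}$. We say that $C$ *has tail copulas* if $\Lambda^\iota(x,y)=\lim_{t\downarrow0}C^\iota(tx,ty)/t$ exists for all $x,y\ge0$ and all four corners.

**Theorem 2.3.** *Suppose that* (A1), (A2) *and* (A4) *hold.*

(i) *If* $w\ne w'$, *then* $\Pi$ *is the only invariant copula in* $\mathcal C_0$.

(ii) *If* $w=w'$ *and* $C\in\mathcal C_0$ *has tail copulas, there is exactly one invariant* $C^*\in\mathcal C_0$ *with the same tail copulas, and* $\mathcal T^kC\to C^*$.

(iii) *If* $w=w'$ *and the nonzero* $w_j$ *are not all integer powers of one number, every invariant copula has tail copulas.*

*Proof.* Given in the Appendix. □

Under the conditions of (iii), the invariant copulas in $\mathcal C_0$ thus correspond one to one to the tail copulas that occur in $\mathcal C_0$. This resembles the description of stable laws by their spectral measures, but no stability is assumed and $\kappa$ may exceed 2. For instance, by (ii), two AR(1) series with the same positive coefficient and the same Student innovation law have an infinite-dimensional family of invariant copulas.

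## 3 Applications

Throughout this section, both series satisfy (A1)–(A3).

### 3.1 The wavelet estimator

Let $\mathbb C_n$ be the empirical copula of $(X_t,Y_t)$, $1\le t\le n$. For an orthonormal wavelet basis of $L^2([0,1]^2)$, the estimator of Medina, Morettin and Toloi (2020) is $\tilde C_l=P_l\mathbb C_n$. Here $P_l$ is the orthogonal projection onto the span of the father wavelets at level $l$.

**Corollary 3.1.** *If* $l=l_n\to\infty$, *then* $\mathbb E\|\tilde C_l-C\|_2^2\to\|\mathcal TC-C\|_2^2$. *Thus* $\tilde C_l$ *is consistent for the innovation copula exactly when that copula is invariant.*

*Proof.* The ergodic theorem and the continuity of the margins give $\|\mathbb C_n-\mathcal TC\|_\infty\to0$ almost surely. Moreover,

$$\|\tilde C_l-\mathcal TC\|_2\le\|\mathbb C_n-\mathcal TC\|_2+\|P_l\mathcal TC-\mathcal TC\|_2 .$$

The result follows by bounded convergence. □

### 3.2 Dependence measures

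One may hope to recover some summary of $C$ from the raw series even when $\mathcal TC\neq C$. The next result lists the continuous summaries that the two copulas always share. It places no restriction on the copulas.

**Corollary 3.2.** *Let* $\chi$ *be a continuous real function on the set of all copulas. Then* $\chi(\mathcal TC)=\chi(C)$ *for every* $C$ *if and only if*

- $\chi$ *is a function of* $\nu(C)$, *in case* (i) *of Theorem* 2.1;
- $\chi$ *is a function of* $C(u_0,v_0)$, *in case* (ii);
- $\chi$ *is constant, in cases* (iii) *and* (iv).

*Proof.* A common linear filter preserves correlation, and a pure GARCH filter preserves signs. This gives sufficiency.

Conversely, suppose $\chi\circ\mathcal T=\chi$. Then $\chi(C)=\chi(\lim_k\mathcal T^kC)$ whenever the limit exists. In cases (i), (ii) and (iv), Theorem 2.1 gives the claim on $\mathcal C_0$. It extends to all copulas through the mixtures $(1-\delta)C+\delta\Pi$, because $\nu(C)$ and $C(u_0,v_0)$ are affine in $C$.

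In case (iii), $\chi=\chi(\Pi)$ on the copulas whose density is bounded and bounded away from zero. These are dense, by checkerboard approximation. □

In particular, Kendall's tau and Spearman's rho are never preserved for all $C$. For two pure GARCH series whose innovations have median zero, Blomqvist's beta is, up to transformation, the only continuous measure that is.

### 3.3 Parametric copulas

**Corollary 3.3.** *Suppose that at least one series has a GARCH part. If* $C\in\mathcal C_0$, $C\ne\Pi$, *and* $\partial C/\partial u$ *is continuous on* $(0,1)^2$, *then* $\mathcal TC\ne C$.

*Proof.* Given in the Appendix. □

This covers the five families used by Medina, Morettin and Toloi (2020), at nondegenerate parameter values. For the Gaussian copula, $\rho$ is the absolute value of the parameter. The Frank density is bounded away from zero. The Clayton (positive parameter), Gumbel and Student (at least two degrees of freedom) copulas generate geometrically ergodic Markov chains (Chen, Wu and Yi (2009)). These chains are reversible, so $\rho<1$ by Roberts and Rosenthal (1997).

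Thus, under a GARCH model, a Student copula of the raw returns cannot also be the copula of their innovations.

## 4 Conclusions

We have determined, under (A1)–(A3) and for maximal correlation below one, when direct and residual-based copula estimation have the same target. The stationary copula remains a legitimate object, and direct estimators are suited to it. It cannot, however, stand in for the innovation copula outside a short list of cases. If one series has both an ARMA and a GARCH part, no nonconstant continuous dependence measure always takes the same value on the two.

Some questions remain. We have not classified the invariant copulas with $\rho(C)=1$; the copula $\min(u,v)$ is one whenever the two marginal models coincide. For heavy tails, existence is proved only under (A4). The constant $\theta$ comes from a compactness argument and is not explicit. Models in which one series enters the mean or volatility of the other are not covered.

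## Appendix

The letter $M$ denotes a constant that may change from line to line. Objects attached to $Y$ carry a prime.

### Notation and lemmas

Let $\mathcal H$ be the space of centred functions in $L^2[0,1]$. Define $K_C$ on $\mathcal H$ by $\langle f,K_Cg\rangle=\mathbb Ef(U)g(V)$, so that $\|K_C\|=\rho(C)$ and $K_\Pi=0$. Centred indicators of intervals span a dense subspace, and copulas are uniformly Lipschitz. Hence a sequence of differences of copulas tends to zero uniformly if and only if the corresponding operators tend to zero weakly. In particular, each set $\{C:\rho(C)\le r\}$ is compact.

Write $X_0=\mu+\sigma_0\varepsilon_0$, where $\mu$ and $\sigma_0$ depend on the past. By (A2), $X_0$ has a positive density. Let $F$ and $F_\varepsilon$ be the distribution functions of $X_0$ and $\varepsilon_0$. With $U_j=F_\varepsilon(\varepsilon_{-j})$ we can write $F(X_0)=\varphi(U_0,U_1,\dots)$.

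Put $I_k=\{0,1,\dots\}^k$ and $\varphi_1=\varphi$. Obtain $\varphi_{k+1}$ from $\varphi_k$ by replacing each argument $u_\ell$, $\ell\in I_k$, by $\varphi(u_{\ell0},u_{\ell1},\dots)$. If the pairs $(U_\ell,V_\ell)$, $\ell\in I_k$, are i.i.d. with law $C$, then $(\varphi_k(U),\varphi_k'(V))$ has law $\mathcal T^kC$.

For $f,g\in\mathcal H$, let $f^k_S,g^k_S\in\mathcal H^{\otimes S}$ be the Hoeffding components of $f\circ\varphi_k$ and $g\circ\varphi'_k$. Here $S$ runs over the finite nonempty subsets of $I_k$. Then $\sum_S\|f_S^k\|^2=\|f\|^2$ and

$$\langle f,K_{\mathcal T^kC}\,g\rangle=\sum_S\langle f_S^k,K_C^{\otimes S}g_S^k\rangle .\tag{A.1}$$

It follows that $\mathcal T$ is continuous and that $\rho(\mathcal TC)\le\rho(C)$.

Let $J_jf=f^1_{\{j\}}$, that is, $J_jf(u)=\mathbb E[f\circ\varphi\mid U_j=u]$. By successive conditioning, $f^k_{\{\ell\}}=J_\ell f$, where $J_\ell=J_{\ell_k}\cdots J_{\ell_1}$. Define

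$$N=I-\sum_jJ_j^*J_j,\qquad N_2=N+\sum_jJ_j^*NJ_j,\qquad LK=\sum_jJ_j^*KJ'_j .$$

Then $0\le N\le N_2\le I$ and $\|LK\|\le\|K\|$. The quantity $\langle f,Nf\rangle$ is the variance of the nonadditive part of $f\circ\varphi$. For unit vectors $f,g$ and $\rho=\rho(C)$, (A.1) and the Cauchy–Schwarz inequality give

$$\langle f,K_{\mathcal TC}\,g\rangle^2\le\rho^2-(\rho^2-\rho^4)\langle f,Nf\rangle .\tag{A.2}$$

**Lemma A.1.** *If* $C_1,C_2\in\mathcal C_0$ *and* $L^m(K_{C_1}-K_{C_2})\to0$ *weakly, then* $\mathcal T^kC_1-\mathcal T^kC_2\to0$.

*Proof.* Choose $r\in(0,1)$ with $\rho(C_1),\rho(C_2)\le r$, and put $s_k(f)=\sum_Sr^{|S|}\|f_S^k\|^2$.

For $Q\subset I_{k+m}=I_k\times I_m$, let $\operatorname{pr}Q$ be its projection on $I_k$. The function $\varphi_{k+m}$ is $\varphi_k$ evaluated at independent copies of $\varphi_m$. Therefore the term $f_S^k$ splits into the components $f_Q^{k+m}$ with $\operatorname{pr}Q=S$.

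Call $Q$ *thin* if $|Q|=|\operatorname{pr}Q|$. Then

$$s_k(f)-s_{k+m}(f)=\sum_Q\big(r^{|\operatorname{pr}Q|}-r^{|Q|}\big)\|f_Q^{k+m}\|^2\ge\frac{1-r}{r}\sum_{Q\text{ not thin}}r^{|Q|}\|f_Q^{k+m}\|^2 .$$

So $s_k(f)$ decreases to a limit, and the last sum tends to zero as $k\to\infty$, uniformly in $m$. The same holds for $g$.

A thin set has the form $Q=\{(\ell,\lambda_\ell):\ell\in S\}$, and then $f_Q^{k+m}=(\bigotimes_{\ell\in S}J_{\lambda_\ell})f_S^k$. Summing over the $\lambda_\ell\in I_m$ in (A.1), we obtain, for $i=1,2$,

$$\langle f,K_{\mathcal T^{k+m}C_i}\,g\rangle=\sum_{S\subset I_k}\langle f_S^k,(L^mK_{C_i})^{\otimes S}g_S^k\rangle+o(1),$$

where the error tends to zero as $k\to\infty$, uniformly in $m$.

For fixed $S$, the difference $(L^mK_{C_1})^{\otimes S}-(L^mK_{C_2})^{\otimes S}$ tends weakly to zero, as one checks on elementary tensors. The terms of the sum are dominated by the summable sequence $\|f_S^k\|\|g_S^k\|$. Let $m\to\infty$ and then $k\to\infty$. □

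For a Gaussian ARMA series, let $h$ be the standard normal quantile function and $c_j=a_j/\|a\|_2$. For a pure GARCH series, let $h$ be the standardized indicator of $(u_0,1]$ and $c=(1,0,0,\dots)$. In both cases $h\circ\varphi=\sum_jc_jh(U_j)$, so $J_jh=c_jh$ and $Nh=0$.

When there is a GARCH part, we shall also use the factorization

$$\sigma_0^2=\sigma_{-1}^2(\alpha_1\varepsilon_{-1}^2+\Theta),\tag{A.3}$$

where $\sigma_{-1}$ and $\Theta>0$ are functions of $\varepsilon_{-2},\varepsilon_{-3},\dots$

**Lemma A.2.** *For Gaussian ARMA and pure GARCH series,* $\ker N=\mathbb Rh$. *For the other two types,* $\ker N_2=\{0\}$.

*Proof.* We use a standard fact: if $\psi$ is measurable and $\psi(\cdot+t)-\psi$ is a.e. constant for uncountably many $t$, then $\psi$ is a.e. affine. Indeed, these $t$ form a closed subgroup of $\mathbb R$, hence all of $\mathbb R$, and the constant is continuous and additive in $t$.

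Let $Nf=0$ and $\psi=f\circ F$. Then $\psi(X_0)$ is a sum of functions of single innovations. In particular, almost surely,

$$\psi(\mu+\sigma_0z)=\psi_0(z)+W\quad\text{for a.e. }z,\tag{A.4}$$

with $\psi_0$ nonrandom and $W$ a function of the past.

*Series with an ARMA part.* Take $j\ge1$ with $a_j\neq0$. Changing the sign of $\varepsilon_{-j}$ preserves null sets, by (A2). It leaves every $\sigma_t$ unchanged and adds $-2a_je_{-j}$ to $\mu$. By (A.4), $\psi(\cdot-2a_je_{-j})-\psi$ is a.e. constant. Since $e_{-j}$ has no atoms, $\psi$ is affine.

If there is also a GARCH part, $\sigma_0$ is not constant, and (A.4) forces the slope to vanish. Thus

$$\ker N=\{0\}\quad\text{when both parts are present.}\tag{A.5}$$

If there is no GARCH part, $\ker N$ is trivial when the variance is infinite. Otherwise it is spanned by $F^{-1}-\mathbb EX_0$. This settles the Gaussian case.

If $F^{-1}-\mathbb EX_0$ lies in $\ker N_2$, then its image $F_\varepsilon^{-1}-\mathbb E\varepsilon_0$ under $J_0$ lies in $\ker N$. So the standardized innovation $\xi$ has the law of $\sum_j(a_j/\|a\|_2)\xi_j$, with $\xi_j$ independent copies of $\xi$. Iterating this identity and applying Lindeberg's theorem shows that $\xi$ is normal, as in Pólya's characterization.

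*Pure GARCH series.* Here $\mu=0$ and $\sigma_0$ has no atoms. Apply the standard fact to $s\mapsto\psi(\pm e^s)$. By (A.4) the two slopes agree, so $\psi(x)=A\log|x|+B_{\operatorname{sgn}x}$.

If $A\ne0$, then $\log\sigma_0^2$ is additive in the innovations. By (A.3), $\log(\alpha_1z^2+\Theta)$ then depends on $\Theta$ only through an additive constant, so $\Theta$ is nonrandom. This makes $\log\sigma_t^2$ a nondegenerate random walk, which contradicts stationarity. Hence $A=0$ and $f\in\mathbb Rh$. □

Let $P_{j,z}$ be the law of $X_0$ when $\varepsilon_{-j}$ is set to $z$ and the recursions are run forward. Without a GARCH part, call $\tilde z$ *$\delta$-close* to $z$ if $|\tilde z-z|\le\delta$. With a GARCH part, require instead that $z\neq0$ and $|\tilde z-z|\le\delta|z|$.

**Lemma A.3.** *The law* $P_{0,z}$ *is absolutely continuous for* $z\ne0$. *There is a* $\delta>0$ *such that* $d_{TV}(P_{j,z},P_{j,\tilde z})\le1/2$ *for all* $j\ge0$, *whenever* $\tilde z$ *is* $\delta$*-close to* $z$.

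*Proof.* *No GARCH part.* Fix $j_1\ge1$ with $a_{j_1}\neq0$. The variable $X_0-a_j\varepsilon_{-j}$ contains $\varepsilon_0$ or $a_{j_1}\varepsilon_{-j_1}$ as an independent summand. The claims follow from the continuity of translations in $L^1$ and the boundedness of $(a_j)$.

*GARCH part, $j=0$.* Given $\varepsilon_{-2},\varepsilon_{-3},\dots$, the variable $X_0$ is a constant plus

$$\sigma_{-1}\big(a_1\varepsilon_{-1}+z(\alpha_1\varepsilon_{-1}^2+\Theta)^{1/2}\big).$$

For $v\in\mathbb R^2\setminus\{0\}$, the map $y\mapsto v_1y+v_2(\alpha_1y^2+\Theta)^{1/2}$ has at most one critical point. By a change of variables, the image $\Gamma_{\Theta,v}$ of the innovation law is absolutely continuous, and is continuous in $v$ for total variation. After division by the length of $(a_1,z)$,

$$d_{TV}(P_{0,z},P_{0,\tilde z})\le\mathbb E\sup_{|v|=1,\ |\tilde v-v|\le\delta}d_{TV}(\Gamma_{\Theta,v},\Gamma_{\Theta,\tilde v}).$$

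This tends to zero with $\delta$, by compactness and dominated convergence.

*GARCH part, $j\ge1$.* The $a_j$ eventually satisfy a fixed linear recursion, and $a_0=1$. So there is an $i$ with $0\le i<j$, $j-i\le M$, and $a_j=\vartheta a_i$ for some $|\vartheta|\le M$.

Write $\tilde z=(1+\xi)z$ with $|\xi|\le\delta<1$, and let $(e_t)$ be the process with $\varepsilon_{-j}=z$. Set

$$\tilde e_{-j}=(1+\xi)e_{-j},\qquad\tilde e_{-i}=e_{-i}-\vartheta\xi e_{-j},\qquad\tilde e_t=e_t\ \text{ otherwise}.$$

Then $\sum_la_l\tilde e_{-l}=X_0$. Let $\tilde\sigma_t=\sigma_t$ for $t\le-j$, and compute it afterwards from $(\tilde e_t)$ by (2.2). Put $\tau_t=|\tilde\sigma_t^2/\sigma_t^2-1|$.

Up to time $-j$, the process $(\tilde e_t)$ is the GARCH process with $\varepsilon_{-j}=\tilde z$. Afterwards, given its past, $\tilde e_t$ has the law of $m_t+\sigma_t\varepsilon$, where $m_{-i}=-\vartheta\xi e_{-j}$ and $m_t=0$ otherwise. For the GARCH process with the same past, this law would be that of $\tilde\sigma_t\varepsilon$.

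By (A3), $d_{TV}(m+\varepsilon,s\varepsilon)\le M(|m|+|\log s|)$, and this distance never exceeds one. Replacing the transition laws one at a time therefore gives

$$d_{TV}(P_{j,z},P_{j,\tilde z})\le M\,\mathbb E|m_{-i}/\sigma_{-i}|^{1/4}+M\sum_{-j<t\le0}\mathbb E\tau_t^{1/4}.\tag{A.6}$$

Since $\sigma_t^2\ge\alpha_1e_{t-1}^2$, we have

$$\frac{|e_{-j}|}{\sigma_{-i}}\le M\prod_{-j<t<-i}|\varepsilon_t|^{-1},\qquad \zeta:=\max_t\Big|\frac{\tilde e_t^2}{e_t^2}-1\Big|\le M\delta\Big(1+\prod_{-j<t\le-i}\varepsilon_t^{-2}\Big).$$

As $\mathbb E|\varepsilon_0|^{-1/2}<\infty$, the first term of (A.6) and $\mathbb E\zeta^{1/4}$ are at most $M\delta^{1/4}$.

By induction in (2.2), $\tau_t\le\zeta$ for all $t$. For $t>d-i$,

$$\tilde\sigma_t^2-\sigma_t^2=\sum_l\beta_l(\tilde\sigma_{t-l}^2-\sigma_{t-l}^2).$$

This vanishes if all $\beta_l$ do. Otherwise $\beta_1>0$, so $\sum_l\beta_l\sigma_{t-l}^2\le M\sigma_{t-1}^2$ and

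$$\tau_t\le\frac{M}{M+\alpha_1\varepsilon_{t-1}^2}\max_{1\le l\le d}\tau_{t-l}.$$

Thus, over successive blocks of $d$ times, the maximum of $\tau_t$ shrinks at least by i.i.d. factors that are below one and independent of $\zeta$. The sum in (A.6) is bounded by a geometric series, and is at most $M\delta^{1/4}$. None of the constants depends on $j$ or $z$. □

The next lemma gives the spectral gap. It combines overlap of neighbouring laws with an isoperimetric condition, as in conductance bounds for Markov chains (Lovász and Simonovits (1993)). The isoperimetric condition on the line is that of Bobkov and Houdré (1997).

**Lemma A.4.** *Suppose that* $X$ *is not heavy-tailed ARMA. If* $f_n\to0$ *weakly in* $\mathcal H$ *and* $\langle f_n,Nf_n\rangle\to0$, *then* $\|f_n\|\to0$.

*Proof.* We suppress the index $n$ and write

$$W=f(F(X_0))=H+R,\qquad H=\sum_jh_j(\varepsilon_{-j}),$$

where $H$ is the additive part. By hypothesis, $\|R\|_2\to0$.

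*Step 1: $\|H\|_1\to0$.* Let $\mathcal G$ be generated either by $\varepsilon_0$ or by the past. In both cases $F(X_0)$ has a conditional density $q(u)$ given $\mathcal G$, by Lemma A.3 or (A2), and $\mathbb Eq(u)=1$. For every $b>0$,

$$\|\mathbb E[W\mid\mathcal G]\|_1\le\mathbb E\Big|\int\min(q,b)f\,du\Big|+\|f\|\,\big\|\mathbb E(q-b)_+\big\|_{L^2[0,1]}.$$

The first term tends to zero by weak convergence. The second is small for large $b$, uniformly in $n$.

The variable $W-\mathbb E[W\mid\varepsilon_0]-\mathbb E[W\mid\text{past}]$ consists of nonadditive components, so its $L^2$ norm is at most $\|R\|_2$. Hence $\|W\|_1\to0$ and $\|H\|_1\to0$.

*Step 2: reduction to rare values.* The Marcinkiewicz–Zygmund inequality for independent centred variables gives $\mathbb E(\sum_jh_j^2)^{1/2}\le M\|H\|_1\to0$. Therefore $\prod_j\mathbb Ee^{-h_j^2}\to1$, which implies

$$\sum_j\mathbb E\min(h_j^2,1)\to0 .$$

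Let $B_j=\{|h_j|>1\}$ and $g_j=(|h_j|-1)_+$. Then $\pi:=\sum_jP(\varepsilon_0\in B_j)\to0$. It remains to show that $\sum_j\|g_j\|_2^2\to0$, with norms taken under the innovation law.

*Step 3: a small move towards the centre.* We construct a pair $(Z,\tilde Z)$ with three properties. First, $Z$ has density $p$ and $\tilde Z$ has density at most $2p$. Second, $\tilde Z$ is $\delta$-close to $Z$, with $\delta$ as in Lemma A.3. Third, the operator $Qg(z)=\mathbb E[g(\tilde Z)\mid Z=z]$ satisfies

$$\|Qg\|_2^2\le\lambda\|g\|_2^2+M\|g\|_1^2\quad\text{for some }\lambda<1 .\tag{A.7}$$

Without a GARCH part, take $\Xi=\varepsilon_0$. With one, take $\Xi=\log|\varepsilon_0|$ and work conditionally on the sign, which is left unchanged. By (A2), together with light tails or (A3), the density of $\Xi$ is at least a positive constant times $\min(F_\Xi,1-F_\Xi)$.

On the scale $U=F_\Xi(\Xi)$, let $A_m=(\lambda^{m+1}/2,\lambda^m/2]$ for $m\ge0$. If $U\in A_m$, draw $\tilde U$ uniformly from $A_{\max(m-1,0)}$. Proceed symmetrically on $(1/2,1)$.

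The density of $\tilde U$ is at most $1+\lambda$. The change in $\Xi$ is at most $M\log(1/\lambda)$, which is small enough when $\lambda$ is near one. By Jensen's inequality, $\int_{A_m}(Qg)^2\le\lambda\int_{A_{m-1}}g^2$ for $m\ge1$, while $|Qg|\le M\|g\|_1$ on $A_0$. This proves (A.7).

Now $g_j$ vanishes off $B_j$, so $\|g_j\|_1^2\le\pi\|g_j\|_2^2$ and

$$\|g_j\|_2\le\|\mathbb I_{B_j}(g_j-Qg_j)\|_2+(\lambda+M\pi)^{1/2}\|g_j\|_2 .$$

For large $n$, and all $j$, it follows that

$$\|g_j\|_2^2\le M\,\mathbb E\big[\mathbb I_{B_j}(Z)\,(h_j(Z)-h_j(\tilde Z))^2\big].\tag{A.8}$$

*Step 4: coupling.* Let $q_j\le2$ be the density of the measure $P(Z\in B_j,\tilde Z\in\cdot)$ with respect to the innovation law. Put $y_j=\mathbb I_{B_j}+q_j\le3$, so that $\sum_j\mathbb Ey_j(\varepsilon_0)=2\pi$. Define

$$G_j=\Big\{\Big|\sum_{i\ne j}h_i(\varepsilon_{-i})\Big|\le1,\ \ \sum_{i\ne j}y_i(\varepsilon_{-i})\le1\Big\}.$$

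This event does not involve $\varepsilon_{-j}$. For large $n$, $P(G_j^c)\le\|H\|_1+2\pi\le1/8$ for all $j$. Also

$$\sum_jy_j(\varepsilon_{-j})\mathbb I_{G_j}\le4,\tag{A.9}$$

because $\sum_iy_i(\varepsilon_{-i})\le4$ as soon as one $G_j$ occurs.

Let $\tilde z$ be $\delta$-close to $z$. By Lemma A.3, two innovation sequences, with $\varepsilon_{-j}$ equal to $z$ and to $\tilde z$, can be coupled to give the same $X_0$ with probability at least $1/2$. With probability at least $1/4$, they give the same $X_0$ and both lie in $G_j$. On that event the two values of $H+R$ agree, so

$$|h_j(z)-h_j(\tilde z)|\le2+|R|+|\tilde R| .$$

Writing $r_j(z)=\mathbb E[R^2\mathbb I_{G_j}\mid\varepsilon_{-j}=z]$, we get, for $z$ and $\tilde z$ outside a null set,

$$(h_j(z)-h_j(\tilde z))^2\le12\,\big(4+r_j(z)+r_j(\tilde z)\big).$$

Insert this in (A.8), sum over $j$, and use (A.9):

$$\sum_j\|g_j\|_2^2\le M\pi+M\sum_j\mathbb E\big[y_j(\varepsilon_{-j})\mathbb I_{G_j}R^2\big]\le M\pi+M\|R\|_2^2\to0 .\qquad\square$$

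**Lemma A.5.** *Unless* $X$ *is heavy-tailed ARMA, each of* $N$ *and* $N_2$ *is bounded below by a positive constant on the orthogonal complement of its kernel. For* $f,g\in\mathcal H$, *as* $k\to\infty$:

(a) *if* $X$ *is dissipative,* $\sum_{\ell\in I_k}\|J_\ell f\|^2\to0$;

(b) *if* $X$ *is Gaussian ARMA or pure GARCH,* $\sum_{\ell\in I_k}\|J_\ell f-\langle J_\ell f,h\rangle h\|^2\to0$;

(c) *if* $X$ *is heavy-tailed ARMA,* $\sum_{\ell\in I_k}\langle J_\ell f,g\rangle^2\to0$.

*Proof.* Suppose that unit vectors $f_n\perp\ker N$ satisfy $\langle f_n,Nf_n\rangle\to0$. Every weak limit point lies in $\ker N$ and is orthogonal to it. So $f_n\to0$ weakly, which contradicts Lemma A.4. The same argument applies to $N_2\ge N$.

The sequence $t_k=\sum_{\ell\in I_k}\|J_\ell f\|^2$ is nonincreasing. Hence

$$\sum_{\ell\in I_k}\langle J_\ell f,NJ_\ell f\rangle\le\sum_{\ell\in I_k}\langle J_\ell f,N_2J_\ell f\rangle=t_k-t_{k+2}\to0 .$$

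With Lemma A.2, this gives (a) and (b).

In case (c), the range of $N_2$ is dense, by Lemma A.2. For $g=N_2g_0$, the Cauchy–Schwarz inequality bounds the sum in (c) by $\|g_0\|^2(t_k-t_{k+2})$. The general case follows by approximation, since $t_k\le\|f\|^2$. □

### Proof of Theorem 2.1

Let $\Delta=K_{C_1}-K_{C_2}$ with $C_1,C_2\in\mathcal C_0$. In view of Lemma A.1, we examine

$$\langle f,(L^k\Delta)g\rangle=\sum_{\ell\in I_k}\langle J_\ell f,\Delta J'_\ell g\rangle .\tag{A.10}$$

If one series is dissipative, (A.10) tends to zero by Lemma A.5(a).

Suppose one series, say $X$, is heavy-tailed ARMA, and the other is Gaussian ARMA or pure GARCH. By (b), the sum equals $\sum_\ell\langle J_\ell f,\Delta h'\rangle\langle J'_\ell g,h'\rangle+o(1)$. It tends to zero by (c).

Suppose each series is Gaussian ARMA or pure GARCH. Then $\langle h,(L^m\Delta)h'\rangle=\langle c,c'\rangle^m\langle h,\Delta h'\rangle$. By (b), as $k\to\infty$ and uniformly in $m$,

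$$\langle f,(L^{k+m}\Delta)g\rangle=\langle c,c'\rangle^m\langle h,\Delta h'\rangle\sum_{\ell\in I_k}\langle J_\ell f,h\rangle\langle J'_\ell g,h'\rangle+o(1).\tag{A.11}$$

The last sum is bounded by $\|f\|\|g\|$. The unit vectors $c,c'$ have positive first coordinates, so $|\langle c,c'\rangle|<1$ unless $c=c'$. Equality $c=c'$ occurs exactly in cases (i) and (ii).

*Case* (iv). We have shown that $L^k\Delta\to0$ weakly in every configuration of this case. Apply Lemma A.1 with $C_1=C$ and $C_2=\Pi$.

*Cases* (i) *and* (ii). Put $\chi_0(C)=\langle h,K_Ch'\rangle$. This equals $\nu(C)$ in case (i), and a positive multiple of $C(u_0,v_0)-u_0v_0$ in case (ii). By (A.11) and Lemma A.1, $\mathcal T^kC_1-\mathcal T^kC_2\to0$ whenever $\chi_0(C_1)=\chi_0(C_2)$. So each value of $\chi_0$ belongs to at most one invariant copula in $\mathcal C_0$.

By (A.1), $\chi_0(\mathcal TC)=\chi_0(C)$, and therefore $\mathcal T^{k+1}C-\mathcal T^kC\to0$. Every limit point of $\mathcal T^kC$ is thus invariant, has maximal correlation at most $\rho(C)$, and has the value $\chi_0(C)$. By uniqueness and compactness, the sequence converges.

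In case (i), the Gaussian copulas are invariant and realize every value of $\nu$ in $(-1,1)$. So there are no others in $\mathcal C_0$.

In case (ii) with even densities, the copula has constant density on the four quarters exactly when $|\varepsilon_0|$, $|\eta_0|$ and the pair of signs are independent. The pair $(X_0,Y_0)$ inherits this property and has the same signs. Such a copula is therefore invariant, and it must be $C^*$ when its value at $(1/2,1/2)$ is that of $C$.

*Case* (iii). Let $C_1,C_2$ be tail equivalent. For monotone $f,g\in\mathcal H$, Hoeffding's covariance formula gives

$$\langle f,\Delta g\rangle=\iint(C_1-C_2)\,df\,dg .$$

Write $\bar u=\min(u,1-u)$, $s=\min(\bar u,\bar v)$ and $S=\max(\bar u,\bar v)$. Always $|C_1-C_2|\le s$. Given $\delta>0$, this bound and tail equivalence provide a $t>0$ such that $|C_1-C_2|\le\delta S$ whenever $s\le t$. Consequently,

$$|C_1-C_2|\le\delta^{1/4}s^{3/4}S^{1/4}+\mathbb I\{s>t\}.$$

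For $m\ge1$, let $x_m$ and $y_m$ be the masses that $|df|$ and $|dg|$ give to $\{2^{-m-1}<\bar u\le2^{-m}\}$. The variation of a monotone $f$ on an interval is at most the sum of the averages of $|f|$ on two adjacent intervals, one on each side. Hence $\sum_m2^{-m}x_m^2\le M\|f\|^2$ and $|df|\{\bar u>t\}\le M_t\|f\|_1$, and likewise for $g$. By Young's inequality,

$$\iint s^{3/4}S^{1/4}|df||dg|\le\sum_{m,n}2^{-|m-n|/4}(2^{-m/2}x_m)(2^{-n/2}y_n)\le M\|f\|\|g\| .$$

Let $g_0(u)=\operatorname{sgn}(u-1/2)$. Since $f$ is monotone and centred,

$$\|f\|_1\le2\|f-f(1/2)\|_1=2|\langle f,g_0\rangle| .$$

Together these bounds give

$$|\langle f,\Delta g\rangle|\le M\delta^{1/4}\|f\|\|g\|+M_t|\langle f,g_0\rangle|\,\|g\| .$$

For a linear filter, each $J_j$ maps monotone functions to monotone functions, increasing or decreasing. So the last bound applies to every term of (A.10). By the Cauchy–Schwarz inequality and Lemma A.5(c),

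$$\limsup_k|\langle f,(L^k\Delta)g\rangle|\le M\delta^{1/4}\|f\|\|g\| .$$

Here $\delta$ is arbitrary, and monotone functions span a dense subspace. Thus $L^k\Delta\to0$ weakly, and Lemma A.1 finishes the proof. □

### Proof of Theorem 2.2

By (A.5) and Lemma A.5, $N\ge(1-\theta)I$ for some $\theta<1$ that depends only on the model of $X$. Insert this in (A.2). □

### Proof of Theorem 2.3

We first show that, for some $\delta\in(0,1]$ and uniformly over all copulas and corners,

$$(\mathcal TC)^\iota(u,v)=\sum_jC^\iota(w_ju,w'_jv)+O\big((u+v)^{1+\delta}\big).\tag{A.12}$$

This is the single large jump principle for moving averages (Davis and Resnick (1985)), with a rate.

Put $Z_j=a_j\varepsilon_{-j}$ and $y=x^{3/4}$. The $a_j$ decay geometrically, so there are $\pi_j>0$ with $\sum_j\pi_j=1$ and $\sum_j(a_j/\pi_j)^\kappa<\infty$. The event that $|Z_j|>\pi_jy$ for two indices has probability $O(y^{-2\kappa})=O(x^{-3\kappa/2})$.

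Off this event, all the $|Z_j|$ but one sum to at most $y$. Then $\{X_0>x\}$ and $\bigcup_j\{Z_j>x\}$ can differ only if some $Z_j$ lies in $(x-y,x+y]$. By (A4), uniformly in $j$,

$$P(Z_j>x)=c_+a_j^\kappa x^{-\kappa}(1+O(x^{-\gamma})).$$

So the two events differ with probability $O(x^{-\kappa(1+\delta)})$, for some $\delta\in(0,1]$.

With $u=P(X_0>x)$, Bonferroni's inequality now gives $P(Z_j>x)=w_ju(1+O(u^\delta))$. Hence $\{F(X_0)>1-u\}$ differs from $\bigcup_j\{U_j>1-w_ju\}$ with probability $O(u^{1+\delta})$. The same holds for the lower tail and for $Y$.

By independence across $j$, the intersection of two such unions has probability $\sum_jC^\iota(w_ju,w_j'v)+O((u+v)^2)$. This proves (A.12).

Under (A4) both series are heavy-tailed ARMA, so Theorem 2.1(iii) applies.

(i) Let $C\in\mathcal C_0$ be invariant, and let

$$A=\limsup_{u+v\to0}C^\iota(u,v)/\sqrt{uv}\le1 .$$

Suppose $A>0$. Since $C^\iota\le\min(u,v)$, the upper limit is approached with $u/v$ bounded away from zero and infinity. There the error in (A.12) is $o(\sqrt{uv})$, so $A\le A\sum_j(w_jw'_j)^{1/2}<A$. This is impossible, so $A=0$ at every corner. Thus $C$ is tail independent, and $C=\Pi$.

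(ii) At least two $w_j$ are positive, so $\beta:=\sum_jw_j^{1+\delta}<1$. Write $w_\ell=w_{\ell_1}\cdots w_{\ell_k}$. When (A.12) is iterated, the errors form a geometric series with ratio $\beta$. Uniformly in $k$,

$$(\mathcal T^kC)^\iota(u,v)=\sum_{\ell\in I_k}C^\iota(w_\ell u,w_\ell v)+O\big((u+v)^{1+\delta}\big).$$

Since $\sum_\ell w_\ell=1$ and $\max_\ell w_\ell\to0$, the sum tends to $\Lambda^\iota(u,v)$. As $\Lambda^\iota$ is homogeneous of degree one, every limit point of $\mathcal T^kC$ has the tail copulas of $C$. By (A.12), so does $\mathcal TC$.

Copulas with the same tail copulas are tail equivalent, because the Lipschitz property makes the defining convergence locally uniform. Theorem 2.1(iii) therefore gives $\mathcal T^{k+1}C-\mathcal T^kC\to0$. So every limit point is invariant, and it lies in $\mathcal C_0$. The same theorem shows that there is only one such copula.

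(iii) Let $C$ be invariant and fix $x,y\in(0,1]$. Put $\lambda_0(t)=C^\iota(tx,ty)/t$ for $0<t\le1$, and $\lambda_0(t)=\lambda_0(1)$ for $t>1$. Let $\lambda_{k+1}(t)=\sum_jw_j\lambda_k(w_jt)$, the sum running over the positive $w_j$.

By (A.12) and boundedness, $|\lambda_1(t)-\lambda_0(t)|\le Mt^\delta$ for all $t>0$. Hence $|\lambda_{k+1}(t)-\lambda_k(t)|\le M\beta^kt^\delta$. The limit $\lambda_\infty$ is bounded and continuous, and it satisfies

$$\lambda_\infty(t)=\sum_jw_j\lambda_\infty(w_jt),\qquad\lambda_0(t)=\lambda_\infty(t)+O(t^\delta).$$

The theorem of Choquet and Deny (1960) states that a bounded continuous function on $\mathbb R$, unchanged by convolution with a probability measure, has every point of the support as a period. On the logarithmic scale, $\lambda_\infty$ therefore has each $\log w_j$ as a period. These generate a dense subgroup, so $\lambda_\infty$ is constant and $\lim_{t\downarrow0}\lambda_0(t)$ exists. Other values of $(x,y)$ follow by scaling. □

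### Proof of Corollary 3.3

By Theorem 2.1(iv), only the case of two pure GARCH series needs attention. Suppose that $C$ is invariant, with $0<\rho=\rho(C)<1$. Choose unit vectors with $\langle f_n,K_Cg_n\rangle\to\rho$.

By (A.2) and its analogue for $Y$, both $\langle f_n,Nf_n\rangle$ and $\langle g_n,N'g_n\rangle$ tend to zero. By Lemmas A.2 and A.5, $f_n\to\pm h$ and $g_n\to\pm h'$ along a subsequence. Thus $|\langle h,K_Ch'\rangle|=\|K_C\|$, which forces $K_Ch'=\pm\rho h$.

Now $K_Ch'(u)$ is a nonzero multiple of $v_0-\partial C(u,v_0)/\partial u$. So this derivative jumps at $u_0$, contrary to the hypothesis. □
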